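\documentclass[a4paper]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\aut}{\mathfrak{A}}
\newcommand{\autb}{\mathfrak{B}}
\newcommand{\acc}{\mathrm{Acc}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\SI}{\Sigma_I}
\newcommand{\SO}{\Sigma_O}

\begin{document}

\title{A Short Proof of the Winter--Zimmermann Reduction\\ for Delay Games with Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How much work does it take to remove the delay from a delay game? Winter and
Zimmermann reduced delay games to delay-free ones, preserving the size of
finite-state strategies, when the automaton for the winning condition has a
strong aggregation that is computed by a monitor. We give a short,
self-contained proof of their theorem. Both directions follow from one lemma
about a map that sends outcomes of the delay game to plays of the delay-free
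game. The same proof covers weak aggregations if the delay is constant.

The monitor is needed in a single counting step. By a separate argument, we show
that the theorem remains true without it, with the same block length and the
same number of states.
\end{abstract}

\section{Introduction}

How much work does it take to remove the delay from a delay game? In such a
game, Player~$I$ writes an infinite input word, and Player~$O$ writes an infinite
output word while lagging behind him. She wins if the pair of words is accepted
by a given automaton. The lag can be decisive. If she has to announce at every
position whether the next two input letters agree, then she wins with a
lookahead of two letters and loses with less.

Winter and Zimmermann~\cite{WZ} treat all automata with a \emph{strong
aggregation} that is computed by a \emph{monitor}. Roughly, an aggregation
assigns one of finitely many values to each piece of a run, such that acceptance
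survives when pieces are exchanged for short ones of the same value. A monitor
computes these values on the fly. Their main theorem provides a delay-free game
with two properties. If Player~$O$ wins with any delay at all, then she wins the
delay-free game. If she wins the delay-free game, then she wins with exponential
constant lookahead, in the form of a block game, and needs no additional states.

Their proof constructs two round-by-round simulations, each with an invariant
and a correctness argument of its own. It also uses a closure lemma, based on an
equivalence relation on finite runs, and pumping properties of an automaton
built from power sets.

We replace the simulations by one map, which does not refer to strategies or to
the delay. An outcome that is cut into pieces determines a play of the
delay-free game, its \emph{shadow}. If the pieces have bounded length, then the
outcome is accepted exactly when Player~$O$ wins its shadow. In one direction,
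she plays the shadow of a winning outcome. In the other, she plays an outcome
with a winning shadow. Each strategy is given by a formula, and it only remains
to check that the formula does not look too far ahead. The bound on the block
length comes from a function that strictly increases along prefixes.

We fix notation in Section~\ref{sec-prel}. In Section~\ref{sec-red}, we state
and prove the theorem, together with its variant for weak aggregations and
constant delay. No external result is used. Section~\ref{sec-disc} compares the
proof with earlier ones. Section~\ref{sec-nomon}, which the main proof does not
depend on, removes the monitor from the hypotheses. We conclude in
Section~\ref{sec-conc}.

\paragraph*{Related Work}
Delay games go back to Hosch and Landweber~\cite{HL}. Holtmann, Kaiser, and
Thomas~\cite{HKT} introduced the idea of letting Player~$I$ pick equivalence
classes of words while staying one move ahead. Klein and Zimmermann~\cite{KZ}
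simplified their argument and obtained tight exponential bounds for parity
automata. Zimmermann adapted the method to quantitative
conditions~\cite{Zmax,Zcosts} and introduced aggregations in~\cite{Zconf}, the
conference version of~\cite{WZ}. A later account for parity automata and
constant delay~\cite{Zapprox} again proceeds by two inductive simulations.
Similar games on classes of words are used for buffered simulation~\cite{HLL}
and for the synthesis of computable functions~\cite{FW}.

The delay-free game below is exactly that of~\cite{WZ}. We also take three ideas
from this line of work: infinite classes supply words that are long enough for
any delay, abstract moves are turned into output words by completions, and long
pieces of a run can be traded for short representatives. Our contribution is the
shorter proof and the extension in Section~\ref{sec-nomon}.

\section{Preliminaries}
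\label{sec-prel}

Alphabets are finite and non-empty, and $\nats$ contains $0$. For finite or
infinite words $x$ and $y$ of equal length, $\binom{x}{y}$ is their
letter-by-letter pairing.

\subsection{$\omega$-automata}

Throughout, $\aut=(Q,\SI\times\SO,q_I,\delta,\acc)$ is a deterministic and
complete automaton with finite state set $Q$ and initial state $q_I$. We view
$\delta$ as a set of transitions and a run as a sequence of consecutive
transitions, starting in any state. The set $\acc\subseteq\delta^\omega$ of
accepting runs is arbitrary. A word belongs to $L(\aut)$ if its run from $q_I$
is accepting. A run on $\binom{x}{y}$ has \emph{input} $x$ and \emph{output} $y$.

\subsection{Delay Games and Block Games}

Let $L\subseteq(\SI\times\SO)^\omega$. In the games below, Player~$I$ builds
$\alpha\in\SI^\omega$ and Player~$O$ builds $\beta\in\SO^\omega$, and she wins
the play if $\binom{\alpha}{\beta}\in L$. A strategy for her maps his moves so
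far to her next move. She wins a game if she has a strategy that wins every play
consistent with it.

A \emph{delay function} is a map $f\colon\nats\to\nats\setminus\{0\}$. It is
called \emph{constant} if $f(j)=1$ for all $j>0$. In round $j\in\nats$ of the
\emph{delay game} $\Gamma_f(L)$, Player~$I$ appends $f(j)$ letters to $\alpha$,
and then Player~$O$ appends one letter to $\beta$. If $f$ is $1$ everywhere,
this is the delay-free, or Gale--Stewart, game $\Gamma(L)$.

We write $\sigma(\alpha)$ for the word that a strategy $\sigma$ of Player~$O$
produces against $\alpha$ in $\Gamma_f(L)$, and we put
$h(n)=\sum_{j<n}(f(j)-1)$. By the rules of the game,
\begin{equation}\label{eq-causal}
\text{the first $n$ letters of $\sigma(\alpha)$ depend only on the first
$n+h(n)$ letters of $\alpha$.}
\end{equation}
If $f$ is constant, then $h$ is bounded.

In the \emph{block game} $\Gamma^d(L)$, the players build $\alpha=x_0x_1\cdots$
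and $\beta=y_0y_1\cdots$ from blocks $x_i\in\SI^d$ and $y_i\in\SO^d$. These are
picked in the order $x_0,x_1,y_0,x_2,y_1,\ldots$, so $y_i$ may depend on
$x_0,\ldots,x_{i+1}$.

\subsection{Finite-state Strategies}

A \emph{finite-state strategy} for $\Gamma(L)$ is given by a finite set $P$ of
states, an initial state $p_I$, and maps $\eta\colon P\times\SI\to P$ and
$\lambda\colon P\to\SO$. It answers $a_0\cdots a_i$ by
$\lambda(\eta^*(p_I,a_0\cdots a_i))$, where $\eta^*$ is the iteration of $\eta$.

A \emph{delay-aware finite-state strategy} for $\Gamma^d(L)$ instead has maps
$\eta\colon P\times\SI^d\to P$ and
$\lambda\colon P\times\SI^d\times\SI^d\to\SO^d$. It plays
$y_i=\lambda(\eta^*(p_I,x_0\cdots x_{i-1}),x_i,x_{i+1})$.

\section{Reducing Delay Games to Gale--Stewart Games}
\label{sec-red}

We recall the definitions of~\cite{WZ} and state the theorem in the first two
subsections. The third one contains the proof.

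\subsection{Aggregations}

Let $M$ be a finite set, let $M_\bot=M\cup\{\bot\}$ for a fresh symbol $\bot$,
and let $s\colon\delta^+\to M$. We call $s(\pi)$ the \emph{value} of $\pi$. A
\emph{decomposition} of an infinite run writes it as $\pi_0\pi_1\cdots$ with
finite non-empty pieces $\pi_i$. It is \emph{bounded} if $\sup_i|\pi_i|<\infty$.
For two decomposed runs with $s(\pi_i)=s(\pi_i')$ for all $i$, consider the
implication
\[
\pi_0\pi_1\cdots\in\acc\ \Longrightarrow\ \pi_0'\pi_1'\cdots\in\acc .
\]
The map $s$ is a \emph{strong aggregation} for $\aut$ if this holds whenever the
second decomposition is bounded. It is a \emph{weak aggregation} if this holds
whenever both are bounded. Thus, strong aggregations are weak. For instance, the
largest color of a piece is a strong aggregation for a parity automaton. We put
\[
s(\acc)=\{\,s(\pi_0)s(\pi_1)\cdots\mid
\pi_0\pi_1\cdots\text{ is a bounded decomposition of an accepting run}\,\}.
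\]

Finally, $s$ is \emph{computed by a monitor} if there is a map
$\upd\colon M_\bot\times\delta\to M$ with $s(t)=\upd(\bot,t)$ and
$s(\pi t)=\upd(s(\pi),t)$ for all $t\in\delta$ and $\pi\in\delta^+$.

\subsection{The Delay-free Game}

A \emph{$(q,q',m)$-completion} of $x\in\SI^+$ is a word $y\in\SO^{|x|}$ such
that the run on $\binom{x}{y}$ from $q$ ends in $q'$ and has value $m$. For
$q,q'\in Q$ and $m\in M_\bot$, let $c(x,q,q',m)$ be a fixed such completion, or
an arbitrary word of $\SO^{|x|}$ if there is none. The \emph{summary} of $x$ is
the map $r_x\colon Q\to 2^{Q\times M}$ given by
\[
r_x(q)=\{\,(q',m)\mid x\text{ has a $(q,q',m)$-completion}\,\}.
\]
Write $x\equiv x'$ if $r_x=r_{x'}$, let $[x]$ be the class of $x$, and put
$r_{[x]}=r_x$. Since $r_x(q)$ is never empty, there are fewer than
$2^{|Q|^2|M|}$ classes. Let $R$ be the set of infinite classes.

A run with input $xa$ is a run with input $x$ followed by one transition. So, if
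$s$ is computed by a monitor and we set $r_\varepsilon(q)=\{(q,\bot)\}$, then
for all $x\in\SI^*$ and $a\in\SI$,
\begin{equation}\label{eq-rec}
r_{xa}(q)=\bigl\{\,(q'',\upd(m,t))\bigm| (q',m)\in r_x(q),\ b\in\SO,\
t=\bigl(q',\tbinom{a}{b},q''\bigr)\in\delta\,\bigr\}.
\end{equation}
This recurrence is the definition of summaries in~\cite{WZ}, so our summaries
coincide with theirs.

In round $i\in\nats$ of the delay-free game, Player~$I$ picks $S_i\in R$, and
then Player~$O$ picks $(q_i,m_i)\in Q\times M_\bot$. The play is \emph{legal} if
\[
(q_0,m_0)=(q_I,\bot)\qquad\text{and}\qquad
(q_{i+1},m_{i+1})\in r_{S_i}(q_i)\quad\text{for all }i.
\]
Player~$O$ wins it if it is legal and $m_1m_2\cdots\in s(\acc)$. As
in~\cite{WZ}, we denote this game by $\Gamma(L(\autb))$. The automaton $\autb$
merely stores the last pair of moves and has the above rules as its acceptance
condition.

\begin{theorem}[Winter and Zimmermann]\label{thm-main}
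Let $s\colon\delta^+\to M$ be a weak aggregation for $\aut$ that is computed by
a monitor, let $\autb$ be as above, and let $d\ge 2^{|Q|^2|M|}$.
\begin{enumerate}
\item\label{it-one} If Player~$O$ wins $\Gamma_f(L(\aut))$, and if $s$ is strong
or $f$ is constant, then she wins $\Gamma(L(\autb))$.
\item\label{it-two} If Player~$O$ wins $\Gamma(L(\autb))$, then she wins
$\Gamma^d(L(\aut))$. A finite-state winning strategy with $n$ states for the
former game yields a delay-aware one with $n$ states for the latter.
\end{enumerate}
\end{theorem}

For $d=2^{|Q|^2|M_\bot|}$, the case of a strong $s$ is Theorem~1 of~\cite{WZ},
and the case of a constant $f$ is their Theorem~2.

\subsection{Proving the Reduction via Shadows}

A \emph{split word} is a sequence $(x_i,y_i)_{i\in\nats}$ with $x_i\in\SI^+$,
$[x_i]\in R$, and $y_i\in\SO^{|x_i|}$. It is \emph{bounded} if
$\sup_i|x_i|<\infty$, and \emph{accepted} if
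$\binom{x_0}{y_0}\binom{x_1}{y_1}\cdots\in L(\aut)$. Let $\pi_0\pi_1\cdots$ be
the run on this word from $q_I$, where $\pi_i$ reads $\binom{x_i}{y_i}$. The
\emph{shadow} of the split word is the play
\[
[x_0]\,(q_I,\bot)\,[x_1]\,(q_1,m_1)\,[x_2]\,(q_2,m_2)\cdots,
\]
where $q_{i+1}$ is the last state of $\pi_i$ and $m_{i+1}=s(\pi_i)$. Every
shadow is legal, by the definition of summaries.

\begin{lemma}\label{lem-shadow}
Let $s$ be a weak aggregation for $\aut$.
\begin{enumerate}
\item[(a)] Let $S_0(q_0,m_0)S_1(q_1,m_1)\cdots$ be a legal play, and pick any
words $x_i\in S_i$. Then the play is the shadow of $(x_i,y_i)_i$, where
\begin{equation}\label{eq-lift}
y_i=c(x_i,q_i,q_{i+1},m_{i+1}).
\end{equation}
\item[(b)] A bounded split word is accepted if, and only if, Player~$O$ wins its
shadow.
\item[(c)] If $s$ is strong, then she wins the shadow of every accepted split
word.
\end{enumerate}
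\end{lemma}

\begin{proof}
(a) By legality, $q_0=q_I$ and each $y_i$ is a
$(q_i,q_{i+1},m_{i+1})$-completion of $x_i$.

(b) The decomposition $\pi_0\pi_1\cdots$ is bounded and has values
$m_1m_2\cdots$. If this run is accepting, it witnesses
$m_1m_2\cdots\in s(\acc)$. Conversely, if some accepting run has a bounded
decomposition with these values, then $\pi_0\pi_1\cdots$ is accepting because
$s$ is a weak aggregation.

(c) Apply (a) to the shadow, picking a shortest word from each class. As $R$ is
finite, this gives a bounded split word with the same shadow, and hence with the
same values. It is accepted because $s$ is strong, so (b) applies. \qed
\end{proof}

The next lemma is the only step that uses the monitor.

\begin{lemma}\label{lem-long}
If $s$ is computed by a monitor and $|x|\ge 2^{|Q|^2|M|}$, then $[x]\in R$.
\end{lemma}

\begin{proof}
Let $\ell(u)\in\nats\cup\{\infty\}$ be the supremum of the lengths of the words
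in $[u]$. By~\eqref{eq-rec}, we have $[u]a\subseteq[ua]$, and thus
$\ell(ua)\ge\ell(u)+1$. If $[x]$ were finite, then $\ell$ would be finite and
strictly increasing along the non-empty prefixes of $x$. These would lie in
$|x|$ different classes, which is more than there are. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
\ref{it-one}) Let $\sigma$ be a winning strategy for Player~$O$ in
$\Gamma_f(L(\aut))$. Given $S_0S_1\cdots\in R^\omega$, let $x_i$ be the
length-lexicographically first word of the infinite set $S_i$ with
\[
|x_i|\ge h(|x_0\cdots x_{i-1}|).
\]
Write $\sigma(x_0x_1\cdots)=y_0y_1\cdots$ with $|y_i|=|x_i|$. The split word
$(x_i,y_i)_i$ is accepted, since $\sigma$ is winning. Let
$S_0(q_0,m_0)S_1(q_1,m_1)\cdots$ be its shadow.

Player~$O$ wins this shadow. If $s$ is strong, this is
Lemma~\ref{lem-shadow}(c). If $f$ is constant, then $h$ is bounded, so the $x_i$
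range over a finite set and Lemma~\ref{lem-shadow}(b) applies.

She can also play it. The classes $S_0,\ldots,S_i$ determine $x_0,\ldots,x_i$,
hence $y_0,\ldots,y_{i-1}$ by~\eqref{eq-causal}, and hence $(q_i,m_i)$.
Therefore, $S_0\cdots S_i\mapsto(q_i,m_i)$ is a well-defined winning strategy.

\medskip
\ref{it-two}) Let $\tau$ be a winning strategy for Player~$O$ in
$\Gamma(L(\autb))$, and let Player~$I$ pick the blocks $x_0,x_1,\ldots$ in
$\Gamma^d(L(\aut))$. Their classes are in $R$ by Lemma~\ref{lem-long}. Together
with the answers $(q_i,m_i)=\tau([x_0]\cdots[x_i])$, they form a play won by
Player~$O$. She picks the block $y_i$ given by~\eqref{eq-lift}, which depends
only on $x_0,\ldots,x_{i+1}$. By Lemma~\ref{lem-shadow}(a), the winning play is
the shadow of $(x_i,y_i)_i$. This split word is bounded, so it is accepted by
Lemma~\ref{lem-shadow}(b).

If $\tau$ is given by $(P,p_I,\eta,\lambda)$, keep $P$ and $p_I$ and define
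\[
\eta'(p,x)=\eta(p,[x]),\qquad \lambda'(p,x,x')=c(x,q,q',m'),
\]
where $(q,m)=\lambda(\eta(p,[x]))$ and $(q',m')=\lambda(\eta^*(p,[x][x']))$.
After $x_0\cdots x_{i-1}$, this machine is in the state
$p=\eta^*(p_I,[x_0]\cdots[x_{i-1}])$, so $\lambda'(p,x_i,x_{i+1})$ is the
block~\eqref{eq-lift}. \qed
\end{proof}

The bounds on the lookahead follow.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm-main}, the following are equivalent.
\begin{enumerate}
\item Player~$O$ wins $\Gamma_f(L(\aut))$ for some constant $f$.
\item She wins $\Gamma(L(\autb))$.
\item She wins $\Gamma_f(L(\aut))$ for the constant $f$ with $f(0)=2d$.
\end{enumerate}
If $s$ is strong, then the word ``constant'' may be dropped from the first
statement.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm-main}, the first statement implies the second, and the
second yields a winning strategy for $\Gamma^d(L(\aut))$. With $f(0)=2d$,
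Player~$O$ knows $(i+2)d$ input letters in round $id$. So she can compute the
block $y_i$ of that strategy and spell it out in rounds $id,\ldots,id+d-1$. This
gives the third statement, which implies the first. \qed
\end{proof}

\section{Discussion}
\label{sec-disc}

The strategies built above are essentially those of~\cite{WZ}. The savings lie
in their definition and verification.

\begin{itemize}
\item \emph{Simulations.} In~\cite{WZ}, and for parity automata
in~\cite{Zapprox}, each direction grows two plays in parallel, maintains an
invariant between them, and then analyzes their limits. Here the correspondence
between plays is defined once, on infinite words, and Lemma~\ref{lem-shadow}
serves both directions.

\item \emph{Closure of $s(\acc)$.} Lemma~3 of~\cite{WZ} introduces a second
equivalence relation, on finite runs, with its own system of representatives.
Lemma~\ref{lem-shadow}(c) obtains the short pieces from
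formula~\eqref{eq-lift}, which the block strategy needs anyway.

\item \emph{Pumping.} Remark~2 of~\cite{WZ} derives two facts from finite
automata for the classes: long words lie in infinite classes, and the lengths
occurring in an infinite class have bounded gaps. We get the first fact from the
inequality $\ell(ua)\ge\ell(u)+1$, and we do not need the second.

\item \emph{Weak aggregations.} One rule for choosing the words $x_i$ covers
both theorems of~\cite{WZ}, because it yields bounded lengths by itself when the
delay is constant.
\end{itemize}

Another route to lookahead bounds pumps the moves of a winning strategy for
Player~$I$~\cite{Zcosts}. It needs determinacy to conclude anything about
Player~$O$, so it does not cover arbitrary sets $\acc$.

\section{Doing Without the Monitor}
\label{sec-nomon}

We defined summaries by completions, so the game $\Gamma(L(\autb))$ makes sense
for every aggregation. Without a monitor, Lemma~\ref{lem-long} can fail, since
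one extra bit in the value of a piece can record whether its length is below
some huge threshold. Still, Player~$O$ can lengthen a block until its class is
infinite, and then shorten her answer step by step. Lengthening blocks at two
equivalent prefixes also occurs in~\cite{Zcosts}. There it preserves the class
of the block, which it need not do here.

\begin{theorem}\label{thm-nomon}
Theorem~\ref{thm-main} and Corollary~\ref{cor} remain true if the assumption
that $s$ is computed by a monitor is dropped and all other assumptions are kept.
\end{theorem}

\begin{proof}
Only Item~\ref{it-two} of Theorem~\ref{thm-main} used Lemma~\ref{lem-long}, so
only this item needs a new proof.

There are fewer than $d$ classes. Hence, for every $w\in\SI^+$ with $|w|\ge d$,
we can fix a factorization $w=uvz$ with $u$ and $v$ non-empty and $u\equiv uv$.
Put $e(w)=uv\cdot vz$, which is longer than $w$.

Let $\pi$ be a run with input $e(w)$, and suppose that its part on the prefix
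$uv$ leads from $q$ to $q'$ and has value $m$. As $u\equiv uv$, the word $u$ has
a $(q,q',m)$-completion. We \emph{contract $\pi$ to $w$} by replacing this part
with the run from $q$ that has input $u$ and output $c(u,q,q',m)$. The result is
a run with input $w$ and with the same first and last state as $\pi$.

Contraction preserves acceptance. Let $\pi_0\pi_1\cdots$ be a bounded
decomposition of an accepting run, where $\pi_i$ has input $e(w_i)$, and
contract every $\pi_i$ to $w_i$. Cut each old piece after its prefix $uv$ and
each new piece after its prefix $u$. This gives bounded decompositions of the
old and the new run into non-empty pieces with the same values. As $s$ is a weak
aggregation, the new run is accepting.

Only finitely many words lie in finite classes. Let $N$ exceed their lengths.
Then the finitely many words $e^N(x)$ with $x\in\SI^d$ all lie in infinite
classes. Given a winning strategy $\tau$ for $\Gamma(L(\autb))$ and blocks
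$x_0,x_1,\ldots$, put $\hat x_i=e^N(x_i)$ and
$(q_i,m_i)=\tau([\hat x_0]\cdots[\hat x_i])$. Let $\pi_i$ be the run from $q_i$
with input $\hat x_i$ and output $c(\hat x_i,q_i,q_{i+1},m_{i+1})$. By
Lemma~\ref{lem-shadow}(a) and~(b), $\pi_0\pi_1\cdots$ is an accepting run from
$q_I$.

Now contract all pieces $N$ times, the $i$-th one to
$e^{N-1}(x_i),\ldots,e(x_i),x_i$ in turn. The result is an accepting run from
$q_I$ whose $i$-th piece has input $x_i$. The output of this piece is a fixed
function $c'$ of $(x_i,q_i,q_{i+1},m_{i+1})$, so it depends only on
$x_0,\ldots,x_{i+1}$. Player~$O$ wins by picking it as $y_i$. If $\tau$ is
finite-state, use the machine from the proof of Theorem~\ref{thm-main}, with
$c'$ in place of $c$ and with $[e^N(x)]$ and $[e^N(x')]$ in place of $[x]$ and
$[x']$. \qed
\end{proof}

\section{Conclusion}
\label{sec-conc}

The reduction of Winter and Zimmermann rests on two facts: the shadow of a
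bounded split word decides its acceptance, and long words lie in infinite
classes. Strength of the aggregation is used once, in
Lemma~\ref{lem-shadow}(c), to handle arbitrary delay functions. The monitor is
also used once, and the existence of the strategies does not depend on it.

The monitor remains useful for algorithms, as~\eqref{eq-rec} allows one to
compute $R$. Theorem~\ref{thm-nomon} gives no procedure for finding $R$ or $N$.
It would be interesting to know which weaker assumptions on an aggregation make
the construction effective.

\end{document}
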